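# Error Exponents for Identification of Infinitely Many Messages via Gaussian Multiple Access Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-sender Gaussian multiple access channel (K-GMAC) with noiseless feedback is known to have an unbounded identification capacity region. We strengthen this result by giving each sender infinitely many identities at a finite block length and bounding the optimal error exponents from both sides. Each sender has signal-to-noise ratio $P$ under a hard block power constraint, and the receiver tests a tuple of identities. For a type I exponent $0<\alpha\le P$, the optimal type II exponent is $\frac12\ln(1+P)-\frac{K-1}{2K}\ln(1+\alpha)$ up to an additive term in $[-5,2]$, for all $K$ and $P$. With a common bound on both errors, the optimal exponent is $\frac12\ln P-\frac{K-1}{2K}\ln\ln P+O(1)$ as $P\to\infty$. Both endpoints of the trade-off are found exactly for every $K$, and an initial segment is found exactly for $K=1$. The results also cover additive Gaussian states. For any non-discrete i.i.d. additive noise, the optimal type II exponent tends to the single-user Shannon capacity as $\alpha\to0$.

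## I. Introduction

In the identification (ID) problem of Ahlswede and Dueck [1], a receiver tests whether one particular identity was sent. Noiseless feedback helps because it turns channel noise into common randomness [2]. Gaussian noise supplies an unlimited amount of it. Labidi, Boche, Deppe and Wiese [3] deduced that the Gaussian channel has infinite capacity for identification with feedback (IDF), and [4] extended this to non-discrete additive noise. Zhao, Labidi, Boche, Jorswieck and Deppe [5] proved that every rate tuple is achievable on the K-GMAC and on its state-dependent version (K-SD-GMAC), under every scaling of the rates. They proposed multiple access channels with general non-discrete noise as a further problem.

When the code size is unrestricted, performance is measured by the error probabilities. The papers [3]–[5] give no converse for these. Error exponents for discrete channels were considered in [1]. Colomer, Deppe, Boche and Winter [6] studied them for deterministic ID over Gaussian channels without feedback, where exponentially small errors permit only exponentially many identities. Mross, Deppe and Jorswieck [7] obtained second-order IDF rates for discrete channels and noted that such rates have no meaningful Gaussian counterpart. We know of no earlier characterization of the error exponents of Gaussian IDF codes.

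We characterize their trade-off to within an absolute constant when the type I exponent is at most the signal-to-noise ratio $P$. The codes of [5] hash each identity and transmit all $K$ hash values. Hash collisions then limit the type II exponent to the symmetric transmission rate, which is at most $\frac1{2K}\ln(1+K^2P)$. Our codes exceed this by a factor tending to $K$ as $P\to\infty$, even with equal exponents for the two errors. Our converse shows that sharing the channel still has a cost, which grows logarithmically in the type I exponent.

Several tools come from earlier work. Randomness is extracted as in [3], [4]. The angle test is Shannon's [8], and the distance test is standard in deterministic ID (see [6]). The confirmation symbol follows Schalkwijk–Barron [9] and Yamamoto–Itoh [10]. Reduction modulo a common lattice is familiar from compute-and-forward [11]. The converses use auxiliary channels in the manner of Haroutunian [12] and information-spectrum estimates [13]. The new steps are a short tag by which a sender reports the noise it experienced, a stopping rule that announces unused energy, and a converse that resamples one identity from its posterior distribution.

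*Outline:* Section II recalls the single-user result and fixes notation. Section III gives the model and the main results. Section IV contains the proofs, and Section V discusses what remains open.

## II. Preliminaries

Logarithms are natural, and $C(x)=\frac12\ln(1+x)$. All maps and sets are Borel.

**Definition 1.** A feedback encoding function of length $n$ and power $P$ is a tuple $f=(f^1,\dots,f^n)$ of maps $f^t:\mathbb R^{t-1}\to\mathbb R$ such that the vector $f(y)=(f^t(y^{t-1}))_{t\le n}$ satisfies
$$\|f(y)\|^2\le nP\qquad\text{for every }y\in\mathbb R^n .$$

This is the average power constraint of [4], [5]. The single-user result reads as follows.

**Theorem 2** ([4, Thm. 10]). *Suppose that a channel with i.i.d. non-discrete additive noise has positive transmission feedback capacity at power $P$, and let $\lambda\in(0,\frac12)$. There is $n_0$ such that, for all $n\ge n_0$ and all finite $N$, a deterministic IDF code of length $n$ and power $P$ exists with $N$ identities and both error probabilities at most $\lambda$.*

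We also need the sphere-packing curve. For $g\in\mathbb R$ and $v>0$, put
$$D(g,v)=\tfrac12\big(v-1-\ln v+(1-g)^2P\big),\qquad R(g,v)=C(g^2P/v).$$
For $\gamma\in(0,1]$, put
$$v_\gamma=1+\gamma(1-\gamma)P,\quad D_\gamma=D(\gamma,v_\gamma),\quad R_\gamma=R(\gamma,v_\gamma),\quad \rho_\gamma=(1-\gamma)(P+1/\gamma).$$
As $\gamma$ increases from $0$ to $1$, $D_\gamma$ decreases strictly from $P/2$ to $0$, $R_\gamma$ increases from $0$ to $C(P)$, and $\rho_\gamma$ decreases strictly from $\infty$ to $0$. The relation $R_{\rm sp}(D_\gamma)=R_\gamma$ therefore defines a continuous decreasing function on $[0,P/2)$. It is the inverse of Shannon's sphere-packing exponent [8], but only the formulas above are used.

## III. System Model and Main Results

The K-GMAC has output
$$Y_t=\sum_{k=1}^K X_{k,t}+Z_t ,$$
where the $Z_t$ are i.i.d. $\mathcal N(0,\sigma^2)$. Every sender has power $P_{total}>0$ and knows $Y^{t-1}$ at time $t$.

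In the K-SD-GMAC, the components of an i.i.d. state vector with law $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ are added to the output. The states are unobserved and independent of the noise, so they can be absorbed into it. After a shift and a rescaling, both models have standard normal noise and power
$$P=\frac{P_{total}}{\sigma^2}\qquad\text{or}\qquad P=\frac{P_{total}}{\sigma^2+\mathbf 1^T\boldsymbol\Sigma\mathbf 1},$$
respectively. All Gaussian results below use this normalization and apply to both models.

**Definition 3.** A deterministic $(n,\boldsymbol N,\lambda_1,\lambda_2)$ IDF code has identity sets of sizes $N_1,\dots,N_K$, a feedback encoding function $f_{k,i}$ for each identity $i$ of each sender $k$, and a set $\mathcal D_{\boldsymbol i}\subset\mathbb R^n$ for each identity tuple $\boldsymbol i$. The type I and type II errors satisfy
$$\Pr[Y^n\notin\mathcal D_{\boldsymbol i}\mid \boldsymbol i\text{ sent}]\le\lambda_1,\qquad \Pr[Y^n\in\mathcal D_{\boldsymbol j}\mid \boldsymbol i\text{ sent}]\le\lambda_2$$
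for all $\boldsymbol i$ and all $\boldsymbol j\ne\boldsymbol i$. We write $\boldsymbol N=\infty$ if every identity set is $\mathbb N$.

For finite $\boldsymbol N$ and $\lambda_1=\lambda_2$, this is the code definition of [5].

**Definition 4.** A pair $(\alpha,\beta)$ of nonnegative numbers is achievable if, for all large $n$, there are $(n,\infty,\lambda_1,\lambda_2)$ codes with
$$\lambda_1\le e^{-n\alpha+o(n)},\qquad \lambda_2\le e^{-n\beta+o(n)}.$$
We set
$$\beta_K(\alpha)=\sup\{\beta:(\alpha,\beta)\text{ is achievable}\},\qquad E_K=\sup\{E:(E,E)\text{ is achievable}\}.$$

**Theorem 5.** *Let $K\ge1$, $P>0$, and*
$$F(\alpha)=C(P)-\Big(1-\frac1K\Big)C(\alpha).$$

1. *If $0<\alpha\le P$, then $\beta_K(\alpha)\ge F(\alpha)-5$. For each $\delta\in(0,1)$ there is a constant $c_\delta$, depending only on $\delta$, such that $\beta_K(\alpha)\ge F(\alpha)-c_\delta$ for $0<\alpha\le(2-\delta)P$.*
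2. *If $0<\alpha<2P$, then $\beta_K(\alpha)\le F(\alpha)+2$.*
3. *For $\alpha>0$, we have $\beta_K(\alpha)>0$ if and only if $\alpha<2P$.*

Discarding identities from the codes of part 3 recovers both capacity theorems of [5]. For the error criterion $\lambda_1=\lambda_2$ used there, we obtain the following expansion.

**Corollary 6.** *As $P\to\infty$, uniformly in $K$,*
$$E_K=\frac12\ln P-\frac{K-1}{2K}\ln\ln P+O(1).$$

The next bounds are also informative at low signal-to-noise ratio.

**Theorem 7.** *For all $K\ge1$, $P>0$ and $0<\alpha<P/2$,*
$$R_{\rm sp}(\alpha)\le\beta_K(\alpha)\le R_{\rm sp}(\alpha)+\alpha .$$
*In particular, $\lim_{\alpha\downarrow0}\beta_K(\alpha)=C(P)$. If $E_\times$ solves $R_{\rm sp}(E)=E$, then $E_\times\le E_K\le2E_\times$.*

For one sender, the upper bound is attained on an interval.

**Theorem 8.** *Let $K=1$, $P>0$, and $\alpha=D_\gamma$ with $0<\rho_\gamma\le P/(P+4C(P))$. Then*
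$$\beta_1(\alpha)=R_{\rm sp}(\alpha)+\alpha .$$
*Moreover, $E_1=\frac12\ln(eP/4)+o(1)$ as $P\to\infty$.*

The threshold $P/(P+4C(P))$ is always at least $1/3$ and tends to $1$ as $P\to\infty$.

Our last theorem settles the extension to general noise proposed in [5].

**Theorem 9.** *Let the $Z_t$ be i.i.d. with any law that is not purely atomic. Let $P>0$ and $C_Z=\sup\{I(X;X+Z):\mathbb EX^2\le P\}\in(0,\infty]$. For every $K$ and every $0<\beta<C_Z$, some pair $(\alpha,\beta)$ with $\alpha>0$ is achievable. If $\beta>C_Z$, no sequence of $(n,\infty,\lambda_1,\lambda_2)$ codes has $\lambda_1\to0$ and $\lambda_2\le e^{-n\beta+o(n)}$.*

**Remark 10.** The achievable pairs do not change if $\boldsymbol N=\infty$ is replaced by any sizes with $\frac1n\ln N_k\to\infty$ for all $k$. Hence all our bounds hold at every positive double-exponential rate tuple. Over the Gaussian channel, uncountably many identities are impossible when $\lambda_1+\lambda_2<1$.

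## IV. Proof

Our Gaussian constructions use $n+o(n)$ channel uses and energy at most $nP$ per sender, with $n$ a multiple of $K$ or a square. Padding with idle uses gives all large block lengths with the same exponents. We use the bound $\Pr[Z_t>u]\le e^{-u^2/2}$, for $u\ge0$, without comment.

### A. Common Randomness Generation

All senders are idle in an initial channel use. Applying the normal distribution function to its output gives a uniform variable on $[0,1]$ that every terminal knows. Split its binary digits into countably many infinite subsequences. This gives independent uniform variables indexed by the pairs $(k,i)\in\{1,\dots,K\}\times\mathbb N$.

Each of these can be mapped to a random vector with any prescribed law, which we call the *key* of $(k,i)$. The keys are functions of a channel output, so codes that use them are deterministic.

In our codes, each sender uses only the key of its own identity and the later outputs. This has the following consequence.

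> **(I)** If $\boldsymbol i$ is sent and $j_k\ne i_k$, then the key of $(k,j_k)$ is independent of the collection formed by all other keys, the later noise and the later outputs.

*Proof of Remark 10.* An infinite code restricts to any finite size. Conversely, given a finite code, let the key of $(k,i)$ be uniform on $\{1,\dots,N_k\}$ and use it as the identity. This costs one channel use and increases $\lambda_2$ by at most $\max_k1/N_k$.

For the last claim, the output densities of distinct tuples are at $L^1$ distance at least $2(1-\lambda_1-\lambda_2)$, and $L^1(\mathbb R^n)$ is separable. ∎

### B. Auxiliary Lemmas

The first lemma compares short tags, at an energy cost of
$$e(\alpha,\beta)=4\beta+\tfrac12\big(\sqrt\alpha+\sqrt\beta\big)^2$$
per unit of $n$.

**Lemma 11.** *Let $\alpha,\beta>0$. Suppose that each $(k,i)$ has a tag $T_{k,i}$ in a fixed set of size $M$, determined by the outputs so far. With $K(M+1)$ further channel uses and energy $n\,e(\alpha,\beta)$ per sender, the receiver obtains a test for each $(k,j)$ with the following property. Conditionally on the past, the test fails with probability at most $e^{-n\alpha}$ if $T_{k,j}=T_{k,i_k}$. Otherwise it passes with probability at most $Me^{-n\beta}$.*

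*Proof.* The senders take turns. Sender $k$ has $M$ positions. It sends $\sqrt{4n\beta}$ in position $T=T_{k,i_k}$ and zero in the others. Let $\hat T$ be the position of the largest output. Then $\Pr[\hat T\ne T]\le(M-1)e^{-n\beta}$.

Put $b=\sqrt{n/2}\,(\sqrt\alpha+\sqrt\beta)$. The sender knows $\hat T$ through feedback. It sends $+b$ if $\hat T=T$ and $-b$ otherwise. The test for $(k,j)$ fails exactly when $\hat T\neq T_{k,j}$ and the last output exceeds $b-\sqrt{2n\beta}$.

If $T_{k,j}=T$, failure requires that $-b$ was sent and that the noise exceeded $2b-\sqrt{2n\beta}=\sqrt{2n\alpha}$. If $T_{k,j}\ne T$, passing requires either $\hat T\ne T$ or a last noise value of at most $-\sqrt{2n\beta}$. ∎

For nonzero $x,y\in\mathbb R^m$ with $m\ge3$, define the *score*
$$s(x,y)=-\ln\Pr\big[\sin^2\angle(U,y)\le\sin^2\angle(x,y)\big],$$
where $U$ is uniform on the unit sphere. Set $s(x,0)=0$. If $X$ is uniform on a sphere centered at the origin, then $s(X,y)$ is exponential with mean one for every $y\ne0$. For $\rho>0$, let
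$$G(\rho,P)=\min_{g\in\mathbb R,\;v>0}\{D(g,v)+\rho R(g,v)\}.$$

**Lemma 12.** *We have $0<G(\rho,P)\le\rho C(P)$, and $G(\rho_\gamma,P)=D_\gamma+\rho_\gamma R_\gamma$ for $0<\gamma<1$. If $\|x\|^2=mP$ and $Z$ is standard normal in $\mathbb R^m$, then*
$$\mathbb E\,e^{-\rho s(x,x+Z)}\le c\,m\,e^{-mG(\rho,P)},\tag{1}$$
*where $c\ge1$ depends only on $\rho$ and $P$.*

*Proof.* The minimum exists because $D$ has compact sublevel sets. It is positive because $D$ vanishes only at $(1,1)$, where $R=C(P)$. This point also gives the upper bound.

With $w=v+g^2P$, the stationarity equations are $g=w/(w+\rho)\in(0,1)$ and $v=(1+\rho)g$. Eliminating $w$ gives $\rho=\rho_g$ and $v=v_g$. This identifies the minimizer.

The variable $\sin^2\angle(U,y)$ has density proportional to $u^{(m-3)/2}(1-u)^{-1/2}$ on $(0,1)$. Since the second factor is increasing, its distribution function is at most $u^{(m-1)/2}$.

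Write $x+Z=gx+Z_\perp$ with $Z_\perp$ orthogonal to $x$, and put $v=\|Z_\perp\|^2/m$. Then $\sin^2\angle(x,x+Z)=e^{-2R(g,v)}$, so $s(x,x+Z)\ge(m-1)R(g,v)$.

The variables $g\sim\mathcal N(1,1/(mP))$ and $mv\sim\chi^2_{m-1}$ are independent. By Stirling's formula, the joint density of $(g,v)$ is at most $c'm\,v^{-3/2}e^{-mD(g,v)}$. Finally,
$$mD+\rho(m-1)R\ge(m-3)G(\rho,P)+3D,$$
and $v^{-3/2}e^{-3D(g,v)}$ is integrable. This proves (1). ∎

For sequences of random variables, write $A\lesssim B$ if $\Pr[A>B+n\eta]\to0$ for every $\eta>0$. Finitely many such relations can be added and chained.

**Lemma 13.** *Let $\mu,\nu$ be probability densities depending on $n$, and let $\xi$ have density $\mu$.*

*(a) We have $\ln\frac{\nu(\xi)}{\mu(\xi)}\lesssim0$.*

*(b) Suppose $\nu(\mathcal B)\le e^{-nE+o(n)}$. If $\mu(\mathcal B)\to1$, then $nE\lesssim\ln\frac{\mu(\xi)}{\nu(\xi)}$. If $\ln\frac{\mu(\xi)}{\nu(\xi)}\lesssim nE'$ for some $E'<E$, then $\mu(\mathcal B)\to0$.*

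*(c) Let $W$ take finitely many values and be independent of the standard normal noise. Let $X_t$ be a function of $(W,Z^{t-1})$ with $\|X\|^2\le nP'$. Then $\langle X,Z\rangle/n\to0$ in probability. If $Y=X+\sqrt v\,Z$, then $\ln\frac{p(Y|W)}{p(Y)}\lesssim nC(P'/v)$.*

*Proof.* Part (a) is Markov's inequality. Part (b) follows from $\mu(\mathcal B\cap\{\mu\le e^u\nu\})\le e^u\nu(\mathcal B)$.

For (c), the terms $X_tZ_t$ are martingale differences, so $\mathbb E\langle X,Z\rangle^2\le nP'$. Let $\phi$ be the density of $\mathcal N(0,(v+P')I_n)$. Then
$$\ln\frac{p(Y|W)}{\phi(Y)}=nC(P'/v)+\frac{\|Y\|^2}{2(v+P')}-\frac{\|Z\|^2}2\lesssim nC(P'/v),$$
and $\ln(\phi(Y)/p(Y))\lesssim0$ by (a). ∎

### C. Proof of Theorem 5: Achievability

Fix $P_0>0$ with
$$P_0+e(\alpha,\beta)\le P.\tag{2}$$
Put
$$A=2\sqrt{P_0},\qquad h=\sqrt{1+\alpha},\qquad L=\lceil A/h\rceil,\qquad \Delta=A/L,\qquad r=1+\sqrt{2\alpha}.$$
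Divide the $n$ channel uses after the initial one into intervals $I_1,\dots,I_K$ of length $m=n/K$.

*Encoding.* The key of $(k,i)$ consists of independent variables of two kinds. The variables $a_{k,i,t}$, for $t\le n$, are uniform on $\{0,\dots,L-1\}$. The variables $b_{k,i,t}$, for $t\in I_k$, are uniform on $[0,\Delta)$. Set $b_{k,i,t}=0$ outside $I_k$. The word of $(k,i)$ is
$$x_{k,i,t}=\Delta a_{k,i,t}+b_{k,i,t}-A/2 .$$
Its energy is at most $nP_0$. After the words have been sent, define for every $(k,i)$
$$H_{k,i}=\sum_{t\in I_k}\operatorname{dist}\big(Y_t+KA/2-b_{k,i,t},\ \Delta\mathbb Z\big)^2,\qquad T_{k,i}=\lfloor H_{k,i}/\sqrt n\rfloor .$$
During $I_k$, the other senders contribute only multiples of $\Delta$ and known offsets. The identity actually sent therefore satisfies
$$H_{k,i_k}\le\sum_{t\in I_k}Z_t^2.\tag{3}$$
Since $H_{k,i}\le m\Delta^2/4$, the tags take $M=O(\sqrt n)$ values. The senders now apply Lemma 11, which (2) permits.

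*Decoding.* The receiver accepts $\boldsymbol j$ if the tag tests for all $(k,j_k)$ pass and
$$\Big\|Y-\sum_kx_{k,j_k}\Big\|\le r\sqrt n.\tag{4}$$

*Type I error.* Gaussian concentration gives $\Pr[\|Z\|>\sqrt n+u]\le e^{-u^2/2}$. Hence $\lambda_1\le(K+1)e^{-n\alpha}$.

*Type II error.* Fix $k$ with $j_k\ne i_k$. By Lemma 11, the acceptance probability is at most
$$\Pr\big[(4)\text{ holds and }T_{k,j_k}=T_{k,i_k}\big]+Me^{-n\beta}.\tag{5}$$

Condition on $Y$ and on all key variables except the vector $a_{k,j_k}$. This fixes both tags, and by (I) that vector is still uniform. For every real $u$, comparing a unimodal sum with its maximum and its integral gives
$$\sum_{a\in\mathbb Z}e^{-(u-\Delta a)^2/(2r^2)}\le1+\sqrt{2\pi}\,r/\Delta .$$
By the exponential Markov inequality, the conditional probability of (4) is therefore at most
$$\left(\frac{\sqrt e\,(\Delta+\sqrt{2\pi}\,r)}{A}\right)^n.\tag{6}$$

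Equal tags imply $H_{k,j_k}\le H_{k,i_k}+\sqrt n$. By (I), given $Y$ and $Z$, the variable $H_{k,j_k}$ is a sum of $m$ squares of independent uniform variables on $[-\Delta/2,\Delta/2]$. Each such variable $V$ satisfies $\mathbb Ee^{-V^2/4}\le2\sqrt\pi/\Delta$, while $\mathbb Ee^{Z_t^2/4}=\sqrt2$. Using (3), we obtain
$$\Pr[T_{k,j_k}=T_{k,i_k}]\le e^{\sqrt n/4}\big(\sqrt{8\pi}/\Delta\big)^{n/K}.\tag{7}$$

The first term of (5) is at most the product of (6) and (7). Thus $(\alpha,\beta)$ is achievable whenever (2) holds and
$$0<\beta\le B:=\ln\frac{A}{\sqrt e\,(\Delta+\sqrt{2\pi}\,r)}+\frac1K\ln\frac{\Delta}{\sqrt{8\pi}} .$$
Since $\Delta\le h$, $r\le\sqrt3\,h$ and $\ln h=C(\alpha)$,
$$B\ge\ln A-\Big(1-\frac1K\Big)C(\alpha)-\ln\big(\sqrt e(1+\sqrt{6\pi})\big)-\ln\frac{\sqrt{8\pi}\,h}{\Delta}.\tag{8}$$

*The range $\alpha\le P$.* Put $\beta=F(\alpha)-5$, which we may assume positive. Then $P>e^{10}-1$ and $\beta\le C(P)\le P/100$. Choose $P_0=P/4$. Condition (2) holds because $0.25+0.04+\frac12(1.1)^2<1$.

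Here $A=\sqrt P$ and $A/h\ge\frac12$, so $L\le2A/h$ and $h/\Delta\le2$. The last two logarithms in (8) are less than $2.18$ and $2.31$. Also $\ln A\ge C(P)-0.01$. Hence $B\ge F(\alpha)-4.5>\beta$.

*The range $\alpha\le(2-\delta)P$.* Choose $P_0=\delta P/4$. There is $P_\delta\ge1$ such that (2) holds for all $P\ge P_\delta$ and $\beta\le C(P)$. For such $P$,
$$h/\Delta\le1+h/A\le1+\sqrt{3/\delta},\qquad \ln A\ge C(P)+\tfrac12\ln(\delta/2).$$
So (8) gives $B\ge F(\alpha)-c_\delta$. Enlarging $c_\delta$ to at least $C(P_\delta)$ makes the claim trivial for $P<P_\delta$. This proves part 1.

*Positivity for $\alpha<2P$.* We use a simpler code. The key of $(k,i)$ is uniform on the sphere of radius $\sqrt{nP_0}$ in $\mathbb R^m$. Sender $k$ sends its key during $I_k$ and is idle in the other intervals.

Let $s_{k,i}$ be the score of the key against the output of $I_k$. Use the tags $\lfloor\min(s_{k,i},n\beta)/\sqrt n\rfloor$ in Lemma 11, and accept if all $K$ tests pass. Then $\lambda_1\le Ke^{-n\alpha}$.

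If $j_k\ne i_k$, then $s_{k,j_k}$ is exponential and independent of $s_{k,i_k}$. The two tags therefore agree with probability at most
$$e^{\sqrt n}\big(\mathbb Ee^{-s_{k,i_k}}+e^{-n\beta}\big).$$
By (1), $(\alpha,\beta)$ is achievable whenever
$$(2)\text{ holds and }\ 0<\beta\le G(1,KP_0)/K.\tag{9}$$
For $\alpha<2P$, take $0<P_0<P-\alpha/2$ and then $\beta$ small enough. This proves one direction of part 3.

### D. Proof of Theorem 5: Converse

Fix the identities of senders $2,\dots,K$ and subtract their inputs from the output. These inputs are known functions of the past outputs, so the subtraction is causal and invertible. It produces a single-user code with the same error bounds. Hence
$$\beta_K(\alpha)\le\beta_1(\alpha).\tag{10}$$

Now let $(\alpha,\beta)$ be achievable for $K$ senders, with $\alpha,\beta>0$. Put $N=\lceil e^{n\beta}\rceil$, and send a tuple $W$ uniform on $\{1,\dots,N\}^K$. The joint density of $W$ and the output is
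$$p(w,y)=N^{-K}(2\pi)^{-n/2}\exp\Big(-\tfrac12\Big\|y-\sum_kf_{k,w_k}(y)\Big\|^2\Big).\tag{11}$$
Write $w_{-k}$ for $w$ without its $k$th entry, and define
$$\mathcal A=\{(w,y):y\in\mathcal D_w\},\qquad \tilde p_k(w,y)=\frac{p(w_{-k},y)}N,\qquad \iota_k(w_k,y)=\ln\big(Np(w_k|y)\big).$$
Under $\tilde p_k$, the output is generated with a fresh $k$th identity, which equals $w_k$ with probability $1/N$. Therefore
$$p(\mathcal A^c)\le e^{-n\alpha+o(n)},\qquad \tilde p_k(\mathcal A)\le\lambda_2+1/N\le e^{-n\beta+o(n)}.\tag{12}$$

**Step 1: an upper bound on the information in the output.** Lemma 13(b) and (12) give
$$n\beta\lesssim\ln\frac{p(W,Y)}{\tilde p_K(W,Y)}=\ln\frac{p(Y|W)}{p(Y|W_{-K})}.$$
Lemma 13(a), with $\mu=p(w_{-K},y)$ and $\nu=p(y)\prod_{k<K}p(w_k|y)$, gives
$$\sum_{k<K}\iota_k(W_k,Y)\lesssim\ln\frac{p(Y|W_{-K})}{p(Y)} .$$
The sum of the inputs has energy at most $nK^2P$. Adding the two relations and applying Lemma 13(c) yields
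$$n\beta+\sum_{k<K}\iota_k(W_k,Y)\lesssim nC(K^2P).\tag{13}$$
For $K=1$, this says $\beta\le C(P)$. By (10), $\beta_K(\alpha)\le C(P)$ for every $K$.

**Step 2: a lower bound on the information about each sender.** Fix $k$, and fix $d>0$ with $d+d^2/2<\alpha$. We show that
$$n\beta-n\ln\big(1+4\sqrt P/d\big)\lesssim\iota_k(W_k,Y).\tag{14}$$

By the usual volume argument, the ball of radius $\sqrt{nP}$ is covered by $J\le(1+4\sqrt P/d)^n$ balls of radius $d\sqrt n/2$. Partition it accordingly into at most $J$ cells of diameter at most $d\sqrt n$. Define the label
$$\ell(w_k,y)=\big(\text{the cell containing }f_{k,w_k}(y),\ \lfloor\iota_k(w_k,y)\rfloor\big),\qquad \Lambda=\ell(W_k,Y).$$

We always have $\iota_k\le\ln N$, and $\iota_k(W_k,Y)\ge-n$ with probability tending to one by Lemma 13(a). Only $O(nJ)$ labels correspond to this range. For every $\eta>0$, it follows that
$$\Pr\big[p(\Lambda|Y)<e^{-n\eta}/J\big]\le o(1)+O(n)e^{-n\eta}.$$
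In other words,
$$-\ln p(\Lambda|Y)\lesssim\ln J.\tag{15}$$

Draw $W_k'$ from the conditional law of $W_k$ given $(Y,\Lambda)$, conditionally independently of $W$. Let $W'$ be $W$ with $W_k$ replaced by $W_k'$. The pair $(W',Y)$ has density
$$q(w,y)=p(w_{-k},y,\ell)\,\frac{e^{\iota_k(w_k,y)}}{N\,p(\ell|y)},\qquad\text{where }\ell=\ell(w_k,y).\tag{16}$$

We first show that the receiver accepts $W'$. The identities $W_k$ and $W_k'$ have the same label, so their values of $\iota_k$ differ by less than one. By (16) and Lemma 13(a),
$$\ln q(W',Y)\le1+\ln q(W,Y)\lesssim\ln p(W,Y).$$
The words $f_{k,W_k}(Y)$ and $f_{k,W'_k}(Y)$ lie in one cell. The other senders' words are unchanged, because their identities and $Y$ are unchanged. By (11),
$$\ln\frac{p(W,Y)}{p(W',Y)}\le\frac{(\|Z\|+d\sqrt n)^2-\|Z\|^2}2\lesssim n\Big(d+\frac{d^2}2\Big).$$
Together these give $\ln\frac{q(W',Y)}{p(W',Y)}\lesssim n(d+d^2/2)$. Since $d+d^2/2<\alpha$, Lemma 13(b) and (12) imply $q(\mathcal A)\to1$.

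We can now apply Lemma 13(b) with $\mu=q$ and $\nu=\tilde p_k$. Using (16) and $p(w_{-k},y,\ell)\le p(w_{-k},y)$, we get
$$n\beta\lesssim\ln\frac{q(W',Y)}{\tilde p_k(W',Y)}\le1+\iota_k(W_k,Y)-\ln p(\Lambda|Y).$$
With (15), this proves (14).

**Step 3: the constant.** Combine (13) and (14), and let $d$ increase to its limit. This gives
$$\beta\le\frac1KC(K^2P)+\Big(1-\frac1K\Big)\ln\Big(1+\frac{4\sqrt P}{d}\Big),\qquad d=\sqrt{1+2\alpha}-1.\tag{17}$$

If $\alpha\le24$, then $C(\alpha)\le\ln5$, and $\beta\le C(P)\le F(\alpha)+\ln5$.

If $24<\alpha<2P$, then $d\ge6$ and $(1+\alpha)/d^2=d^{-2}+d^{-1}+\frac12\le\frac{25}{36}$. Therefore
$$\sqrt{1+\alpha}\,\Big(1+\frac{4\sqrt P}d\Big)\le\sqrt{1+2P}+\frac{10}3\sqrt P\le5\sqrt{1+P}.$$
Since $C(K^2P)\le C(P)+\ln K$, inequality (17) yields
$$\beta\le F(\alpha)+\frac{\ln K}K+\ln5\le F(\alpha)+\frac1e+\ln 5<F(\alpha)+2 .$$
This proves part 2.

**Step 4: the range $\alpha\ge2P$.** By (10), we may take $K=1$. Suppose that $(\alpha,\beta)$ is achievable with $\beta>0$. Choose $\theta\in(0,1)$ with $2P(1-\theta)^2<\beta$. Then also $2P\theta^2<\alpha$.

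Let $p_1,p_2$ be the output densities of identities $1,2$, and let $q$ be the output density of the feedback function $(1-\theta)f_1+\theta f_2$. Since $\|f_1(y)-f_2(y)\|^2\le4nP$, the first claim of Lemma 13(c) gives, under $q$,
$$\ln\frac q{p_1}\lesssim2nP\theta^2,\qquad \ln\frac q{p_2}\lesssim2nP(1-\theta)^2 .$$
Lemma 13(b) implies both $q(\mathcal D_1^c)\to0$ and $q(\mathcal D_1)\to0$, which is impossible. This completes the proof of Theorem 5. ∎

### E. Proof of Corollary 6

Apply part 1 of Theorem 5 with $\alpha=C(P)\le P$. Since $F(C(P))-5\le C(P)$, we obtain $E_K\ge F(C(P))-5$.

Once $P$ exceeds an absolute constant, this lower bound is larger than $C(P)/2$. Hence
$$E_K\le\beta_K(C(P)/2)\le F(C(P)/2)+2.$$
Both $C(C(P))$ and $C(C(P)/2)$ equal $\frac12\ln\ln P+O(1)$, which proves the claim. ∎

### F. Proof of Theorem 7

*Lower bound.* Let $\alpha=D_\gamma$. The key $x_{k,i}$ is uniform on the sphere of radius $\sqrt{nP}$ in $\mathbb R^n$, and all senders send their keys simultaneously. The receiver accepts $\boldsymbol j$ if
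$$s\Big(x_{k,j_k},\ Y-\sum_{l\ne k}x_{l,j_l}\Big)\ge nR_\gamma\qquad\text{for every }k.$$

If $j_k\ne i_k$, the $k$th score is exponential by (I). Thus $\lambda_2\le e^{-nR_\gamma}$. If $\boldsymbol j=\boldsymbol i$, the second argument of the score is $x_{k,i_k}+Z$. Markov's inequality and Lemma 12 give
$$\lambda_1\le Kcn\,e^{n\rho_\gamma R_\gamma-nG(\rho_\gamma,P)}=Kcn\,e^{-nD_\gamma}.$$

*Upper bound.* By (10), take $K=1$, and use $W$, $p$ and $\mathcal A$ from Section IV-D. Choose $\gamma$ with $D_\gamma<\alpha$. Let $q$ be the joint density of $(W,Y)$ when the same encoders operate over the channel $Y_t=\gamma X_t+\sqrt{v_\gamma}Z_t$. Under $q$,
$$\ln\frac{q(W,Y)}{p(W,Y)}=-\frac n2\ln v_\gamma-\frac{\|Z\|^2}2+\frac{\|\sqrt{v_\gamma}Z-(1-\gamma)X\|^2}2\lesssim nD_\gamma .$$
Hence $q(\mathcal A)\to1$ by Lemma 13(b). A second application of that lemma gives
$$n\beta\lesssim\ln\frac{q(W,Y)}{N^{-1}p(Y)}=\ln\frac{q(Y|W)}{q(Y)}+\ln\frac{q(W,Y)}{p(W,Y)}+\ln\frac{p(W|Y)}{q(W|Y)} .$$
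The first term on the right is $\lesssim nR_\gamma$ by Lemma 13(c). The second is $\lesssim nD_\gamma$. The third is $\lesssim0$ by Lemma 13(a) with $\nu=q(y)p(w|y)$. Thus $\beta\le R_\gamma+D_\gamma$, and we let $D_\gamma$ increase to $\alpha$.

Finally, $(E_\times,E_\times)$ is achievable. If $(E,E)$ is achievable and $E\ge E_\times$, then $E\le\beta_K(E_\times)\le2E_\times$. ∎

### G. Proof of Theorem 8

Write $D,R,\rho$ for $D_\gamma,R_\gamma,\rho_\gamma$. Put $G=D+\rho R$ and $\kappa=G/(1-\rho)$. By Lemma 12 and the hypothesis,
$$4\kappa\le\frac{4\rho\, C(P)}{1-\rho}\le P.\tag{18}$$
In view of Theorem 7, it suffices to achieve $(D,D+R)$.

*Encoding.* Let $n=m^2$, and divide the $n$ channel uses into $m$ blocks of length $m$. Put $u_l=n-lm$. The key of identity $i$ consists of $m$ independent words, each uniform on the sphere of radius $\sqrt{mP}$ in $\mathbb R^m$.

Let $S_l(i)$ be the sum of the scores of the first $l$ words against the corresponding output blocks. Define
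$$\tau_i=\min\{l\in\{1,\dots,m\}:S_l(i)\ge nR+\kappa u_l\},$$
with $\tau_i=m+1$ if this set is empty.

The sender transmits its words up to block $\min(\tau_i,m)$ and is idle in the remaining blocks. There are then $m$ additional positions. If $\tau_i\le m$, it sends $\sqrt{Pu_{\tau_i}}$ in position $\tau_i$. It sends zero in all other positions. Its total energy is $nP$.

*Decoding.* The receiver computes $\tau_j$. It accepts $j$ if $\tau_j=l\le m$ and the outputs in all additional positions $l'<l$ are at most $\sqrt{2\kappa u_l}$.

*The stopping index.* Let $i$ be sent. If $\tau_i\ge l$, then the first $l-1$ words were transmitted and $S_{l-1}(i)<nR+\kappa u_{l-1}$. On this event, their scores coincide with independent variables of the form $s(x,x+Z)$. By Markov's inequality and (1), for $1\le l\le m+1$,
$$\Pr[\tau_i\ge l]\le(cm)^m\,e^{\rho(nR+\kappa u_{l-1})-(n-u_{l-1})G}=e^{-nD+\kappa u_{l-1}+o(n)}.\tag{19}$$
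Here we used $\rho\kappa+G=\kappa$. The $o(n)$ terms here and below are uniform in $l$, and $u_{l-1}=u_l+o(n)$.

*Type I error.* By (19), $\Pr[\tau_i=m+1]\le e^{-nD+o(n)}$. Given $\tau_i=l\le m$, the inspected positions contain only noise, so rejection has probability at most $me^{-\kappa u_l}$. Multiplying by (19) and summing over $l$ gives $\lambda_1\le e^{-nD+o(n)}$.

*Type II error.* Let $j\ne i$. By (I), the scores of $j$ are i.i.d. exponential conditionally on the key of $i$ and all later outputs. Hence $\tau_j$ is independent of $\tau_i$ and these outputs. A Chernoff bound with parameter $1-1/m$ gives, for $l\le m$,
$$\Pr[\tau_j=l]\le m^me^{-(1-1/m)(nR+\kappa u_l)}=e^{-nR-\kappa u_l+o(n)}.\tag{20}$$

Condition on $\tau_j=l$. The event $\tau_i\ge l$ has probability at most $e^{-nD+\kappa u_l+o(n)}$ by (19).

If instead $\tau_i=l'<l$, acceptance requires the noise in position $l'$ to be at most $-(\sqrt{Pu_{l'}}-\sqrt{2\kappa u_l})$. By (18), this threshold is negative, and
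$$\tfrac12\big(\sqrt{Pu_{l'}}-\sqrt{2\kappa u_l}\big)^2\ge\kappa\big(\sqrt{2u_{l'}}-\sqrt{u_l}\big)^2\ge\kappa(u_{l'}-u_l).$$
The last inequality holds because the difference is $\kappa(\sqrt{u_{l'}}-\sqrt{2u_l})^2$. By (19), each $l'<l$ thus also contributes at most $e^{-nD+\kappa u_l+o(n)}$.

Multiplying by (20) and summing over $l$ and $l'$ gives $\lambda_2\le e^{-n(D+R)+o(n)}$. This proves the first claim.

*Equal exponents.* Take $\gamma$ with $\rho_\gamma=1$. Theorem 7 gives
$$E_1\le\max\{D_\gamma,\beta_1(D_\gamma)\}\le D_\gamma+R_\gamma=G(1,P).$$
For large $P$, put $P_0=P-6C(P)$ and $E=G(1,P_0)\le C(P)$. Since $e(E,E)=6E$, condition (9) holds with $\alpha=\beta=E$. Therefore
$$G\big(1,P-6C(P)\big)\le E_1\le G(1,P).$$

As $P\to\infty$, the equation $\rho_\gamma=1$ forces $(1-\gamma)P\to1$ and $v_\gamma\to2$. Hence $D_\gamma\to\frac12(1-\ln2)$ and $R_\gamma=\frac12\ln(P/2)+o(1)$. Both bounds on $E_1$ are thus $\frac12\ln(eP/4)+o(1)$. ∎

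### H. Proof of Theorem 9

No probability law on $\mathbb R$ is invariant under a nonzero shift. An equiprobable input $\pm\sqrt P$ therefore shows that $C_Z>0$.

*Achievability.* Let $\beta<C_Z$. There are $\epsilon>0$ and a finitely supported $X$ with
$$\mathbb EX^2<P,\qquad (1-\epsilon)I(X;X+Z)>\beta.$$
To see this, shrink an admissible input slightly and quantize it towards zero. Then use the lower semicontinuity of mutual information under weak convergence.

The senders are idle for $\lceil\epsilon n\rceil$ channel uses. Except with exponentially small probability, one of these outputs is not an atom of the noise law. In the exceptional case, the senders remain idle and the receiver rejects. Otherwise, the first such output has an atomless conditional law and yields keys as in Section IV-A. This extraction step is taken from [4].

Each key $x_{k,i}$ is an i.i.d. word with the law of $X$ that fills the remaining channel uses. The sender transmits it if its energy is at most $nP$, and is idle otherwise. Define
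$$\iota(x;y)=\ln\frac{\Pr[X=x\mid X+Z=y]}{\Pr[X=x]},$$
using a version of the posterior that is a probability vector for every $y$. The receiver accepts $\boldsymbol j$ if
$$\sum_t\iota\Big(x_{k,j_k,t};\ Y_t-\sum_{l\ne k}x_{l,j_l,t}\Big)\ge n\beta\qquad\text{for every }k .$$

For each fixed $y$, we have $\mathbb Ee^{\iota(X;y)}=1$. Property (I) and Markov's inequality give $\lambda_2\le e^{-n\beta}$.

The variable $\iota(X;X+Z)$ is bounded above, has mean $I(X;X+Z)$, and satisfies $\mathbb Ee^{-\iota}\le1$. The variable $X^2$ is bounded and has mean less than $P$. Chernoff bounds for the $K$ test statistics and the $K$ energies show that $\lambda_1$ is exponentially small.

*Converse.* The reduction leading to (10) works for any additive noise, so take $K=1$. Let $W$ be uniform on $N=\lceil e^{n\beta}\rceil$ identities. The chain rule and the concavity of mutual information in the input law give
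$$I(W;Y^n)\le\sum_tI(X_t;Y_t)\le nC_Z .$$
Data processing, applied to the indicator of $\mathcal A$, gives
$$I(W;Y^n)\ge(1-\lambda_1)\ln\frac1{\lambda_2+1/N}-\ln2\ge n\beta-o(n).$$
Hence $\beta\le C_Z$. ∎

## V. Discussion and Conclusions

Over the K-GMAC and the K-SD-GMAC with noiseless feedback, infinitely many identities can be identified with both errors exponentially small. Once the identity sets grow faster than exponentially, their sizes have no effect on the exponents.

The number of senders does have an effect. As $\alpha\to0$, the optimal type II exponent tends to the full single-user capacity $C(P)$ for every $K$. At $\alpha=P$, it is within an absolute constant of $C(P)/K$. Inequality (14) explains this transition. A large type I exponent forces the output alone to reveal information about each identity, and by (13) the senders must share the channel for that information.

The exact function $\beta_K(\alpha)$ remains open for $0<\alpha<2P$, apart from the single-user interval of Theorem 8. Our constant $c_\delta$ is not uniform as $\delta\to0$. The results also rely on three features of the model: the feedback is noiseless, the power constraint applies to the whole block, and the receiver tests the entire tuple as in Definition 3. Noisy feedback, per-symbol amplitude constraints and separate decisions for each sender are not treated here.
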